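\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\EV}{\mathrm{EV}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\Mr}{M^{\mathrm{r}}}
\newcommand{\Ma}{M^{\mathrm{a}}}
\newcommand{\Muc}{M^{\mathrm{uc}}}
\newcommand{\Stop}{\mathsf{stop}}

\title{Risk-Optimal Reactive Control for Signal Temporal Logic\\ over Bounded Horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controller that faces random and adversarial events can rarely satisfy a signal temporal logic (STL) specification with certainty. We ask how small the risk of violation can be made in continuous time. We consider bounded horizons, systems given by a finite timed abstraction, and events of which each kind has a minimum separation. Random events have positive, computable Lipschitz intensities. Formulas may contain nested, past, and punctual operators. The optimum ranges over all deterministic nonanticipative strategies with finitely variable outputs, with no bound on switching rate, timing precision, or memory. We first show that the optimal expected cost and the optimal Conditional Value-at-Risk can be computed to any accuracy $\varepsilon$, together with an $\varepsilon$-optimal strategy. For a fixed problem, this strategy switches $O(\varepsilon^{-2}\log(1/\varepsilon))$ times. If all events are random, it switches $O(1/\varepsilon)$ times, which is tight. Second, we show that it is decidable whether these risks can be made arbitrarily small. Third, we show that the optimal Value-at-Risk cannot be approximated by any algorithm. As an application, we compute the optimal long-run violation rate of a formula with bounded intervals, for constant intensities and in the absence of hard constraints.
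\end{abstract}

\section{Introduction}

Signal temporal logic (STL) \cite{mn04} describes timed requirements on continuous-time signals, such as ``reach the charging station within $5$ seconds and answer every request within $3$ seconds''. Lindemann, Pappas, and Dimarogonas \cite{lpd} extended STL in two directions. Their uncontrollable propositions model instantaneous events, such as requests and sensor failures. Their risk predicates bound the expected value (EV), the Value-at-Risk (VaR), or the Conditional Value-at-Risk (CVaR) of violating a spatial constraint. They then propose a sufficient condition for the existence of a controller that satisfies a formula however the events are timed.

The two extensions remain separate in that framework. Risk is attached to single predicates. The events are thought of as random, but are handled in the worst case, so a formula is rejected as soon as one improbable timing defeats it. One would rather know the least risk with which the \emph{whole specification} can be met, and have a controller that comes close to it.

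In continuous time, it is not clear that this number can be computed, even over a short horizon. Good controllers may need to switch arbitrarily fast and to remember arbitrarily many exact instants. Trying more and more controllers gives upper bounds, but no rule for when to stop. Moreover, neither rounding the event times nor sampling the controller converges to the right value in general (Remark~\ref{rem:grid}). We show that the number is computable for EV and CVaR, and is not computable for VaR.

\subsection{Related Work}

Reactive STL control has been studied through counterexample-guided optimization \cite{raman} and event-based formulas \cite{gundana}. Chance and risk constraints on predicates appear in \cite{sadigh,safaoui,lpd}. The risk of an entire specification is estimated from data in \cite{ljmp}, for a given system. In \cite{futopcu}, controllers for diffusions under metric interval temporal logic (MITL) are obtained by discretizing space and time.

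Over unbounded time, satisfiability is undecidable once punctual intervals are admitted \cite{afh}. Reactive synthesis is undecidable already for MITL \cite{dgrr,hard}; see \cite{oneclock,hkm} for recent work on timed synthesis. Decidability can be recovered by fixing the clocks and the precision of the controller \cite{dm}, or by bounding the variability of the signals \cite{mnp}. We impose neither restriction on the controller.

The closest results concern bounded time. Ouaknine, Rabinovich, and Worrell \cite{orw} showed that monadic second-order logic with order and $+1$ is decidable on bounded intervals. We use their method of stacking unit intervals. Jenkins et al.\ \cite{jorw} solved the corresponding synthesis problem for controllers definable in that logic, without probabilities. Chen et al.\ \cite{cdkm} approximate the probability that a continuous-time Markov chain satisfies a metric formula over bounded time, without a controller. Our problem has a controller, an adversary, and random event times at once.

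In stochastic real-time games, almost-sure acceptance by a deterministic timed automaton is decidable \cite{bkkkr}. Exact probability thresholds are undecidable for stochastic timed games \cite{bf,abkmt}, and with two strategic players this holds even over bounded time \cite{abkmt}. Our negative result needs no adversary and only a bounded number of events, but has a formula as its objective. It borrows from Hatami and Norin \cite{hn} the idea of encoding integers by the equality cases of an inequality between densities. The sampling and stretching arguments below have analogues in the sampling and blow-up of dense graphs \cite{lovasz}.

\subsection{Contributions}

We work with a bounded horizon, a finite set of system modes, separated events (Assumption~\ref{ass:sep}), and positive, computable Lipschitz intensities (Assumption~\ref{ass:law}). Our \emph{first contribution} is an algorithm that approximates the optimal EV or CVaR of a cost defined by STL formulas, subject to a hard STL constraint (Theorem~\ref{thm:main}). It returns a finitely described strategy and a lower bound that holds for all deterministic strategies that meet the constraint. Our \emph{second contribution} is a decision procedure for whether this optimal risk is zero (Theorem~\ref{thm:zero}), although the infimum need not be attained. Our \emph{third contribution} is that the optimal VaR cannot be approximated, because the feasibility of a chance constraint on a formula is undecidable (Theorem~\ref{thm:var}). We also obtain a result over unbounded time: with constant intensities and no hard constraint, the optimal long-run violation rate of a formula with bounded intervals is computable (Theorem~\ref{thm:rate}).

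The positive results rest on one observation. A formula with integer constants cannot detect a deformation of time that is repeated in every unit interval, whereas the law of the events can. The controller may therefore stretch small neighborhoods of $J$ chosen points until they receive almost all of the probability. This relates the problem to a game in which chance has only finitely many moves and the controller remains unrestricted. Choosing the $J$ points at random shows that little is lost in this way.

\textbf{Structure.} Section~\ref{sec:prelim} states the problems. Section~\ref{sec:game} introduces the game, and Section~\ref{sec:plan} uses it to compute the optimal risk. Section~\ref{sec:exact} treats vanishing risk and the VaR, and Section~\ref{sec:rate} treats long-run rates. Sections~\ref{sec:complexity} and~\ref{sec:conclusion} discuss limitations and conclude.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}

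We call $[n,n+1)$ the \emph{slot} $n$, and $t-\lfloor t\rfloor$ the \emph{phase} of a time $t$. A function from a bounded interval to a finite set is \emph{finitely variable} if each level set is a finite union of intervals, where points count as intervals. Its \emph{breakpoints} are the points at which it is not locally constant. Such a function is given by a finite list of breakpoints and values, and measurability refers to this representation.

\subsection{Signals, Events, and Specifications}

Fix an integer horizon $T\ge1$ and a finite set $\Sigma$ of \emph{modes}. The controller produces a finitely variable signal $x:[0,T)\to\Sigma$, whose breakpoints are called \emph{switches}. A \emph{predicate} is a set $\mu\subseteq\Sigma$. In the setting of \cite{lpd}, a mode records the state of the timed abstraction of the system and the truth values of the risk predicates.

The finite set $\Muc$ of uncontrollable propositions is partitioned into random propositions $\Mr$ and adversarial propositions $\Ma$. Either part may be empty. An \emph{event} is a pair $(t,m)\in[0,T)\times\Muc$. We consider event sequences $s$ that satisfy the following version of \cite[Assumption~2]{lpd}.

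\begin{assumption}\label{ass:sep}
The times in $s$ are strictly increasing. Two events with the same proposition are at least $\zeta$ apart, for a known integer $\zeta\ge1$.
\end{assumption}

There are hence at most $K:=T|\Muc|$ events. An event \emph{may follow} $s$ if appending it preserves Assumption~\ref{ass:sep}. Formulas are given by
\[
\phi\;::=\;\top\mid\mu\mid m\mid\neg\phi\mid\phi'\wedge\phi''\mid\phi'U_I\phi''\mid\phi'\underline U_I\phi'',
\]
where $m\in\Muc$ and $I\subseteq[0,\infty)$ is an interval with integer or infinite endpoints. Unlike in \cite{lpd}, $I$ may be a singleton. Rational endpoints, and rational $T$ and $\zeta$, reduce to this case by a change of the time unit.

\begin{definition}[Semantics]
For a pair $(x,s)$ and $t\in[0,T)$, the predicate $\mu$ holds at $t$ if $x(t)\in\mu$, and $m$ holds at $t$ if $(t,m)$ occurs in $s$. Boolean operators are as usual. The formula $\phi'U_I\phi''$ holds at $t$ if there is $t'\in[0,T)$ with $t'-t\in I$ such that $\phi''$ holds at $t'$ and $\phi'$ holds at all times strictly between $t$ and $t'$. For $\underline U_I$, replace $t'-t$ by $t-t'$. We write $(x,s)\models\phi$ if $\phi$ holds at time $0$.
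\end{definition}

We abbreviate $F_I\phi:=\top U_I\phi$ and $\underline F_I\phi:=\top\underline U_I\phi$.

\subsection{From STL to Monadic Logic}

Following \cite{orw}, we stack the $T$ slots on top of each other. A signal $x$ is represented by the sets $\{u\in[0,1)\mid x(n+u)=q\}$ for $0\le n<T$ and $q\in\Sigma$. An event is represented by one set for each slot and proposition. The set for its own slot and proposition contains only its phase, and the others are empty. A tuple of signals and events thus becomes a tuple of subsets of $[0,1)$. The \emph{breakpoints of the tuple} are the phases at which the indicator of one of these sets is not locally constant.

We use monadic second-order logic (MSO) over the order of a half-open interval, with set variables ranging over finite unions of intervals. A property is \emph{definable} if we can compute an MSO formula for it. We write $w\equiv_k w'$ if two tuples of sets satisfy the same formulas of quantifier rank at most $k$. The following facts are known. Part~3 consists of the standard properties of Ehrenfeucht--Fra\"iss\'e equivalence.

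\begin{lemma}[\cite{orw,rab,shelah}]\label{lem:mso}\leavevmode
\begin{enumerate}
\item For every formula $\phi$, the property $(x,s)\models\phi$ is definable.
\item It is decidable whether an MSO sentence holds on $[0,1)$.
\item For tuples of a given length, the number of classes of $\equiv_k$ has a computable bound. Concatenating intervals preserves $\equiv_k$. If $w\equiv_{k+1}w'$, then for every set $Y$ there is a set $Y'$ with $(w,Y)\equiv_k(w',Y')$.
\end{enumerate}
\end{lemma}

A \emph{time change} is an increasing homeomorphism of $[0,1)$, applied to all sets of a tuple. Time changes preserve definable properties. The \emph{order type} of a tuple is its class under time changes. It is described by the finite list of values at and between the breakpoints, and hence by a first-order formula. By part~2, we can therefore evaluate a definable property on any given order type.

\subsection{Problem Definition}

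A \emph{strategy} is a Borel map $\sigma$ from event sequences to finitely variable signals that is \emph{nonanticipative}: if $s$ and $s'$ have the same events in $[0,t]$, then $\sigma(s)$ and $\sigma(s')$ agree on $[0,t]$. It is \emph{admissible} if $(\sigma(s),s)\models\phi_0$ for every $s$, where $\phi_0$ is a given \emph{hard constraint}. This formula can state which mode may follow which and after how long, as well as requirements that must never be violated.

The events are generated as follows. At time $0$ and after each event, an \emph{adversary} $\tau$ makes a \emph{proposal} $a$. This is either an event with a proposition in $\Ma$ that may follow the events so far, or the symbol $\Stop$, which has time $T$. If a random event occurs before the time of $a$, then the first such event comes next. Otherwise $a$ comes next, where $\Stop$ ends the sequence. Proposals are Borel functions of the events so far and of a private random seed.

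\begin{assumption}\label{ass:law}
After events at times $t_1,\dots,t_i$, and until the next event, the propositions $m\in\Mr$ arrive as independent Poisson processes. The intensity of $m$ is $\lambda_m(t,t_1,\dots,t_i)$ if $(t,m)$ may follow, and zero otherwise. For each list of earlier propositions, $\lambda_m$ is a given positive computable function on $[0,T]^{i+1}$ with a known Lipschitz constant.
\end{assumption}

Constant intensities give Poisson events with dead time $\zeta$. Time-varying and self-exciting arrivals are also covered. We fix an integer $\Lambda\ge1$ with $\sum_m(\lambda_m+1)\le\Lambda$ everywhere.

The \emph{cost} $Z(x,s)\in[0,1]\cap\mathbb Q$ is a given function of the truth values of formulas $\phi_1,\dots,\phi_L$. Examples are the indicator that a specification is violated and a weighted count of missed deadlines. A strategy and an adversary make $Z$ a random variable. For rational $\beta\in(0,1)$, we consider the risk measures $\EV[Z]$,
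\begin{align*}
\VaR_\beta(Z)&:=\min\{z\mid P(Z\le z)\ge\beta\},\\
\CVaR_\beta(Z)&:=\min_{\alpha\in[0,1]}\Big(\alpha+\frac{\EV[(Z-\alpha)^+]}{1-\beta}\Big).
\end{align*}
The last expression is the form of the CVaR for distributions that may have atoms \cite{ru}. The \emph{optimal risk} for a risk measure $R$ is
\[
\rho_R:=\inf_{\sigma\text{ admissible}}\ \sup_\tau\ R(Z).
\]

\begin{problem}\label{prob:1}
Given $\varepsilon>0$, compute $\rho_R$ to within $\varepsilon$, and an admissible strategy whose risk is at most $\rho_R+\varepsilon$ against every adversary.
\end{problem}

\begin{problem}\label{prob:2}
Decide whether $\rho_R=0$.
\end{problem}

\begin{example}\label{ex:1}
Let $T=6$, $\zeta=1$, and $\phi_0=\top$. Let there be one predicate $\mu$, and one uncontrollable proposition, which is random with intensity $1$. The cost is $1$ if there are exactly two events, in slots $2$ and $4$, and $\mu$ is constant between their phases in slot $0$. Otherwise it is $0$. The formulas in the proof of Theorem~\ref{thm:var} express this condition. If the maximal intervals on which $\mu$ is constant in slot $0$ have lengths $\ell_1,\ell_2,\dots$ when no event occurs, then
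\[
\EV[Z]=\exp(-4)\sum_j\ell_j^2 .
\]
Hence $\rho_\EV=0$, no strategy is optimal, and a strategy with at most $n$ switches has expected cost at least $\exp(-4)/(n+1)$.
\end{example}

\begin{remark}\label{rem:grid}
Ordinary time discretization fails in both directions. Suppose that $\mu$ may hold only at isolated instants, and must hold exactly one time unit before each random event in slot $1$. If event times are rounded to a grid, pulses at the grid points always succeed. In continuous time, every strategy fails almost surely once such an event occurs. Suppose instead that $\mu$ must hold exactly one time unit after each event in slot $0$, and at no other time. This can be guaranteed, but not by a controller that switches only on a grid.
\end{remark}

\section{From Continuous Time to a Sampled Game}\label{sec:game}

In this section, we describe strategies as sequences of plans and then discretize only the random events. From now on, $c$ denotes computable constants that may change from line to line. They depend on $T$, $\zeta$, $\Sigma$, $\Muc$, the formulas, and the intensities. They depend neither on the parameter $J$ below nor on the numerical values of the cost.

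\subsection{Plans and Positions}

Given a strategy $\sigma$ and events $e_1,e_2,\dots$, call $x_i:=\sigma(e_1,\dots,e_i)$ the $i$th \emph{plan}. It is the signal that is produced if no further event occurs. Nonanticipation says exactly that $x_i$ agrees with $x_{i-1}$ before the time of $e_i$. A \emph{position} is a tuple
\[
\eta=(x_0,e_1,\dots,x_{i-1},e_i).
\]
We denote its event sequence by $s_\eta$, and the empty position by $\eta_0$.

\begin{definition}[Allowed plans]\label{def:allowed}
A plan $x$ is \emph{allowed} at $\eta$ if
\begin{enumerate}
\item $i=0$, or $x$ agrees with $x_{i-1}$ before the time of $e_i$,
\item $(x,s_\eta)\models\phi_0$, and
\item for every event $e$ that may follow $s_\eta$, some plan is allowed at $(\eta,x,e)$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:allowed}
Being allowed is definable. A strategy is admissible if and only if all its plans are allowed.
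\end{lemma}
\begin{proof}
The recursion in Definition~\ref{def:allowed} ends after at most $K$ events, and each step quantifies over finitely many sets. Definability thus follows from Lemma~\ref{lem:mso}. If all plans are allowed, condition~2 gives admissibility. The converse follows by downward induction on the number of events.
\end{proof}

We can hence decide whether some plan is allowed at $\eta_0$. If none is, there is no admissible strategy. We assume from now on that one is, and consider only positions that are reached by allowed plans. Each such position has an allowed plan.

\subsection{Discretizing the Random Events}

Fix an integer $J>\Lambda$. Divide the phases into the \emph{cells} $C_j:=[(j-1)/J,j/J)$ for $1\le j\le J$. The intervals $n+C_j$ with integer $n\ge0$ are the \emph{time cells}. A cell is \emph{used} in a tuple if it contains the phase of one of the events of the tuple.

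Consider a position $\eta$ and a proposal $a$, and let $\kappa$ be the law of the next event, including $\Stop$. For $m\in\Mr$, let $b_m$ be the largest of $0$, the times of the events so far, and the times of the earlier events of $m$ increased by $\zeta$. A time cell $D$ is \emph{available} for $m$ if it lies strictly after the time cell of $b_m$ and strictly before the time cell of $a$.

If $D$ is available, evaluate $\lambda_m$ at the left endpoints of $D$ and of the time cells of the earlier events. Let $\hat\lambda_m(D)$ be a positive rational number within $1/J$ of this value. Otherwise let $\hat\lambda_m(D):=0$. Now go through the time cells in order and perform one independent trial in each. The trial in $D$ has outcome $m$ with probability $\hat\lambda_m(D)/J$, and fails with the remaining probability. Let $w(D,m)$ be the probability that the first success occurs in $D$ and has outcome $m$. Let $w_0$ be the probability that all trials fail.

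These \emph{weights} are rational, and depend only on the propositions and time cells of $s_\eta$ and $a$. We have $w_0>0$ and $\sum_m w(D,m)\le\Lambda/J$. Moreover, $w(D,m)>0$ exactly if $D$ is available for $m$. Let $\hat\kappa$ be the law that yields $a$ with probability $w_0$, and yields $(t,m)$ with $t$ uniform in $D$ with probability $w(D,m)$.

\begin{lemma}\label{lem:kernel}
The total variation distance between $\kappa$ and $\hat\kappa$ is at most $c/J$. Furthermore, $\hat\kappa\le c\,\kappa$.
\end{lemma}
\begin{proof}
Replace the intensities before the time of $a$ by the step functions $\hat\lambda_m$. For each $m$, the difference is bounded on the two boundary time cells and is at most $c/J$ elsewhere. The $L^1$ distance is thus at most $c/J$, and it bounds the total variation distance between the Poisson processes. In a single time cell, the new process has distance at most $(\Lambda/J)^2$ from one trial with a uniformly placed outcome. There are $TJ$ time cells, which proves the first claim.

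Let $\lambda_{\min}>0$ be a lower bound on the functions $\lambda_m$. On available time cells, $\kappa$ has density at least $\lambda_{\min}\exp(-\Lambda T)$, while $\hat\kappa$ has density at most $\Lambda$. Also, $\kappa$ gives $a$ probability at least $\exp(-\Lambda T)$. This proves the second claim.
\end{proof}

\subsection{The Sampled Game}

Let $p=(p_1,\dots,p_J)$, where $p_j$ lies in the interior of $C_j$. In the sampled game, random events have their phases among the $p_j$. Plans and proposals are not restricted to a grid.

\begin{definition}[Values of the sampled game]\label{def:game}
Set $V^p(\eta,x,\Stop):=Z(x,s_\eta)$. By downward induction on the number of events, let
\begin{align*}
V^p(\eta)&:=\min_{x\text{ allowed}}\ \max_a\ Q^p(\eta,x,a),\\
Q^p(\eta,x,a)&:=w_0\,V^p(\eta,x,a)+\sum_{D,m}w(D,m)\,N^p(\eta,x,D,m).
\end{align*}
The sum is over the pairs with positive weight. For $D=n+C_j$,
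\[
N^p(\eta,x,D,m):=\begin{cases}
0&\text{if $C_j$ is used in $\eta$},\\
1&\text{if $C_j$ is unused and $p_j$ is a breakpoint of $(\eta,x)$},\\
V^p\big(\eta,x,(n+p_j,m)\big)&\text{otherwise}.
\end{cases}
\]
\end{definition}

The second case prevents the controller from profiting from coincidences such as those in Remark~\ref{rem:grid}. By induction, all values lie in a computable finite subset of $[0,1]\cap\mathbb Q$, so the minima and maxima are attained.

The \emph{content} of the cell $C_j$ in a tuple is the restriction of the tuple to $C_j$, together with one more set. That set is $\{p_j\}$ if $C_j$ is unused, and is empty otherwise.

\begin{lemma}\label{lem:game}\leavevmode
\begin{enumerate}
\item For rational $v$, the properties $V^p\le v$ and $Q^p\le v$ are definable, with $p$ and the cell boundaries as parameters. In particular, $v_J:=V^p(\eta_0)$ is computable and does not depend on $p$.
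\item If $C_j$ is used in $\eta$, then $V^p(\eta)$ does not depend on $p_j$. In any case, changing a single $p_j$ changes $V^p(\eta)$ and $Q^p(\eta,x,a)$ by at most $KT\Lambda/J$.
\item There is a computable $k$, independent of $J$, with the following properties. The $\equiv_k$-classes of the $J$ contents of $\eta$ determine $V^p(\eta)$. Those of $(\eta,x)$ determine whether $x$ is allowed and, if so, $\max_aQ^p(\eta,x,a)$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. There are finitely many possible systems of weights, and a first-order formula in the parameters tells which one applies. Hence $Q^p\le v$ is a finite Boolean combination of first-order conditions and of statements about $Z$ and about values at positions with one more event. The property $V^p(\eta)\le v$ says that some allowed $x$ satisfies $Q^p(\eta,x,a)\le v$ for all $a$. Downward induction gives definability. Any two choices of $p$ are related by a time change that fixes the cell boundaries, so they give the same $v_J$. We compute $v_J$ by testing its finitely many possible values.

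2. A used cell remains used, so the recursion never refers to its point $p_j$. For the second claim, let $\delta_i$ bound the change at positions with $i$ events. The terms with $D=n+C_j$ for some $n$ have total weight at most $T\Lambda/J$ and values in $[0,1]$. Every other term is a constant, or the value of an unchanged position with $i+1$ events. We can thus take $\delta_i=T\Lambda/J+\delta_{i+1}$ and $\delta_K=0$.

3. Consider the formulas that define $\phi_1,\dots,\phi_L$, ``allowed'', and ``may follow''. Add those which say that given sets represent a plan, that a set is empty or a singleton, and that a marked point is a breakpoint. None of them depends on $J$. Let $k_*$ bound their ranks, and let $d$ be the number of sets that represent one plan and one event. We represent $\Stop$ by empty sets. Put $k_i:=k_*+(K+1-i)d$.

We show by downward induction that positions $\eta,\eta'$ with $i$ events and cellwise $\equiv_{k_i}$-equivalent contents have the same value. Let $x$ be allowed at $\eta$. Applying part~3 of Lemma~\ref{lem:mso} in each cell gives a plan $x'$ such that $(\eta,x)$ and $(\eta',x')$ are cellwise equivalent at the remaining rank. By concatenation, $x'$ is allowed. In the same way, every proposal on one side is matched by a proposal on the other side, and rank $k_{i+1}$ remains.

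Matched events have the same propositions and time cells, so the weights and the used cells agree. The three cases in the definition of $N^p$ agree as well. A random event at $p_j$ merely moves the set $\{p_j\}$ to another component of the content, and an adversarial event in an unused cell erases it. Both operations preserve equivalence. Corresponding terms of $Q^p$ are therefore equal, by the induction hypothesis or, for $\Stop$, by concatenation. Thus $x$ and $x'$ give the same maximum over proposals. Exchanging $\eta$ and $\eta'$ completes the induction. Both claims follow with $k:=k_0$.
\end{proof}

\section{Risk-Optimal Reactive Planning}\label{sec:plan}

We now show that $v_J$ converges to $\rho_\EV$ at a computable rate. Section~\ref{sec:upper} constructs a strategy from the sampled game, and Section~\ref{sec:lower} constructs an adversary. Algorithm~\ref{alg:1} summarizes the resulting solution of Problem~\ref{prob:1} for the EV.

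\begin{algorithm}
\caption{Approximation of the optimal expected cost.}\label{alg:1}
\begin{algorithmic}[1]
\State Check that some plan is allowed at $\eta_0$. Otherwise report that no strategy is admissible.
\State Choose $J$ so that the errors in Lemmas~\ref{lem:upper} and~\ref{lem:lower} add up to at most $\varepsilon$.
\State Compute $v_J$ by Lemma~\ref{lem:game}.
\State Compute the table of plans in the proof of Lemma~\ref{lem:upper}.
\State Online, follow the current plan, and look up a new plan whenever an event occurs.
\end{algorithmic}
\end{algorithm}

\subsection{Plan Synthesis by Stretching Time}\label{sec:upper}

\begin{lemma}\label{lem:upper}
One can compute an admissible strategy $\sigma_J$, given by a finite table, such that $\EV[Z]\le v_J+c/J$ against every adversary. Every signal $\sigma_J(s)$ has $O(J)$ switches.
\end{lemma}
\begin{proof}
Let $p_j$ be the midpoint of $C_j$, and let $I_j$ be the closed interval with midpoint $p_j$ and length $(1-1/J)/J$. Call a tuple \emph{stretched} if, for every unused cell $C_j$, either $p_j$ is a breakpoint or $I_j$ contains no breakpoint. The empty position is stretched. Appending an event to a stretched tuple leaves it stretched, because the only cell that changes becomes used. Call a plan \emph{optimal} if it attains the minimum in Definition~\ref{def:game}.

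\emph{Choice of the plans.} We claim that every stretched position $\eta$ has an optimal plan $x$ for which $(\eta,x)$ is stretched. Start with any optimal $x$, and consider an unused cell $C_j$ such that $p_j$ is not a breakpoint of $(\eta,x)$. Then $I_j$ contains no breakpoint of $\eta$. The same is true for some open interval $O_j$ with $I_j\subset O_j\subset C_j$. Choose a closed neighborhood of $p_j$ in $O_j$ that is an interval without breakpoints of $(\eta,x)$. Map it onto $I_j$ by a time change that fixes $p_j$ and is the identity outside $O_j$. This time change preserves $\eta$, $p$, and the cell boundaries. By part~1 of Lemma~\ref{lem:game}, it maps $x$ to another optimal plan. Doing this in every such cell proves the claim. The strategy $\sigma_J$ always selects such a plan.

\emph{Expected cost.} Let $(\eta,x)$ be stretched. Consider a random event $e=(n+u,m)$ in an available time cell $D=n+C_j$, where $C_j$ is unused and $u\in I_j$. We claim that
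\begin{equation}\label{eq:core}
V^p(\eta,x,e)\le N^p(\eta,x,D,m).
\end{equation}
If $p_j$ is a breakpoint, the right-hand side is $1$. Otherwise, there is a time change supported in $C_j$ that preserves $(\eta,x)$ and maps $p_j$ to $u$. It maps $(\eta,x,(n+p_j,m))$ to $(\eta,x,e)$. The cell $C_j$ is used in both positions, so their values do not depend on the parameter $p_j$. Parts~1 and~2 of Lemma~\ref{lem:game} thus give equality in \eqref{eq:core}.

Under $\hat\kappa$, a random event falls into a used cell with probability at most $KT\Lambda/J$. Its phase lies outside all $I_j$ with probability at most $1/J$. By \eqref{eq:core}, Lemma~\ref{lem:kernel}, and the optimality of $x$, every proposal $a$ satisfies
\[
\int V^p(\eta,x,e)\,\kappa(de)\le Q^p(\eta,x,a)+c/J\le V^p(\eta)+c/J .
\]
The value starts at $v_J$, and it equals $Z$ when $\Stop$ is reached after at most $K+1$ rounds. Hence $\EV[Z]\le v_J+c/J$.

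\emph{Number of switches.} Suppose that every cell of $\eta$ has at most $n_i$ breakpoints. The content of such a cell has one of finitely many order types. From each of them, adding a plan can produce finitely many $\equiv_k$-classes. Every class that can be produced is therefore produced with at most $n_i'$ breakpoints, where $n_i'$ depends on $n_i$ but not on $J$. By part~3 of Lemma~\ref{lem:game}, we can replace an optimal plan cell by cell so that this bound holds. Stretching preserves the bound, and the next event adds at most one breakpoint. Starting from $n_0=0$, we obtain a bound per cell that is independent of $J$. Each plan thus has $O(J)$ switches.

\emph{Finite description.} Mark the cell boundaries, the points $p_j$, and the endpoints of the $I_j$. Whether $x$ is optimal and $(\eta,x)$ is stretched can be decided from the order type of the marked tuple. For each order type of a marked position that is reached, search for such an extension with the smallest maximal number of breakpoints per cell. Place its new breakpoints equidistantly between the neighboring old breakpoints and marked points. An event can be added to an order type in only finitely many ways, and there are at most $K$ events. The search therefore yields a finite table. It defines a Borel strategy, which is admissible by Lemma~\ref{lem:allowed}.
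\end{proof}

\subsection{A Lower Bound for All Strategies}\label{sec:lower}

For the converse, we choose the points $p_j$ at random. The obstacle is that the adversary of the sampled game knows $p$, whereas a real adversary does not know where in a cell a random event will fall. Parts~2 and~3 of Lemma~\ref{lem:game} show that this knowledge is worth little, however complicated the plan is.

\begin{lemma}\label{lem:lower}
Let $\Delta_J:=c\sqrt{(\log J)/J}$ in general, and $\Delta_J:=c/J$ if $\Ma=\emptyset$. There are a number $\gamma_J>0$ and a Borel rule that selects a proposal for each pair $(\eta,x)$ such that, against every admissible strategy, the adversary who follows this rule achieves
\[
\EV[Z]\ge v_J-\Delta_J\qquad\text{and}\qquad \EV[Z]\ge\gamma_Jv_J .
\]
\end{lemma}
\begin{proof}
Let $p_1,\dots,p_J$ be independent and uniform in their cells, and write $\EV_p$ for the expectation over $p$. Define $W:=\EV_p[V^p]$. Then $W(\eta_0)=v_J$ and $W(\eta,x,\Stop)=Z(x,s_\eta)$. Since $V^p(\eta)$ depends only on the joint order type of $\eta$, $p$, and the cell boundaries, $W$ is Borel. Fix a position $\eta$ and an allowed plan $x$.

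\emph{There are few different proposals.} Call two proposed events $a,a'$ equivalent if their phases lie in the same cell $C_j$ and the contents of $C_j$ in $(\eta,x,a)$ and $(\eta,x,a')$ are $\equiv_k$-equivalent. The cell $C_j$ is used in both tuples, so this relation does not depend on $p$. Equivalent proposals have the same time cell, and hence the same weights. The contents of all other cells coincide. By part~3 of Lemma~\ref{lem:game},
\[
Q^p(\eta,x,a)=Q^p(\eta,x,a')\qquad\text{for all }p.
\]
Including $\Stop$, there are therefore at most $A:=cJ$ different functions $p\mapsto Q^p(\eta,x,a)$. If $\Ma=\emptyset$, we can take $A:=1$.

Let $a^*$ maximize $\EV_p[Q^p(\eta,x,a)]$. Consider the breakpoints of $(\eta,x)$ and the cell boundaries. By a time change, every proposed event is equivalent to one whose phase is one of these points or the midpoint of two consecutive ones. We take for $a^*$ the first maximizer among $\Stop$ and these finitely many events. This is a Borel rule.

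\emph{Exchanging maximum and expectation.} Let $f_1,\dots,f_A$ be functions of $J$ independent variables, each of which changes by at most $\delta$ when one variable changes. The bounded differences method and the maximal inequality for sub-Gaussian variables \cite[Sections~6.1 and~2.5]{blm} give
\[
\EV\big[\max_l f_l\big]\le\max_l\EV[f_l]+\delta\sqrt{(J\log A)/2}.
\]
We have $V^p(\eta)\le\max_aQ^p(\eta,x,a)$ for all $p$, and part~2 of Lemma~\ref{lem:game} provides $\delta=KT\Lambda/J$. Hence
\begin{equation}\label{eq:add}
W(\eta)\le\EV_p[Q^p(\eta,x,a^*)]+KT\Lambda\sqrt{(\log A)/(2J)}.
\end{equation}
Bounding the maximum of nonnegative functions by their sum also gives
\begin{equation}\label{eq:mult}
W(\eta)\le A\cdot\EV_p[Q^p(\eta,x,a^*)].
\end{equation}

\emph{Return to continuous time.} Let $D=n+C_j$ be available for $m$. If $C_j$ is unused, then $p_j$ is almost surely not a breakpoint of $(\eta,x)$. For fixed $u\in C_j$, the value $V^p(\eta,x,(n+u,m))$ does not depend on $p_j$. Fubini's theorem therefore gives equality in
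\[
\EV_p[N^p(\eta,x,D,m)]\le J\int_{C_j}W\big(\eta,x,(n+u,m)\big)\,du .
\]
If $C_j$ is used, the inequality holds because its left-hand side is zero. Summing with the weights of $a^*$ yields
\begin{equation}\label{eq:smear}
\EV_p[Q^p(\eta,x,a^*)]\le\int W(\eta,x,e)\,\hat\kappa(de).
\end{equation}
Combining \eqref{eq:add}--\eqref{eq:smear} with Lemma~\ref{lem:kernel}, we obtain
\[
\int W(\eta,x,e)\,\kappa(de)\ge\max\Big\{W(\eta)-\frac cJ-c\sqrt{\frac{\log A}{J}},\ \frac{W(\eta)}{cA}\Big\},
\]
where we may assume $c\ge1$. Against a fixed strategy, the plans are Borel functions of the events, so the rule defines an adversary. Iterating over at most $K+1$ rounds proves both claims, with $\gamma_J:=(cA)^{-(K+1)}$.
\end{proof}

\subsection{Computing the Optimal Risk}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:sep} and~\ref{ass:law} hold on the horizon $[0,T)$, and let $R$ be $\EV$ or $\CVaR_\beta$. There is an algorithm that decides whether an admissible strategy exists. If one does, then for every rational $\varepsilon\in(0,1/2)$ the algorithm returns a rational number $r$ and an admissible strategy such that
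\[
r\le\rho_R\le\sup_\tau R(Z)\le r+\varepsilon,
\]
where $Z$ is the cost under that strategy. If all data except $\varepsilon$ are fixed, the strategy makes $O(\varepsilon^{-2}\log(1/\varepsilon))$ switches. If $\Ma=\emptyset$, it makes $O(1/\varepsilon)$ switches, and this order cannot be improved in general.
\end{theorem}
\begin{proof}
Existence is decided by Lemmas~\ref{lem:allowed} and~\ref{lem:upper}. Lemmas~\ref{lem:upper} and~\ref{lem:lower} give, for the strategy $\sigma_J$,
\begin{equation}\label{eq:sandwich}
v_J-\Delta_J\le\rho_\EV\le\sup_\tau\EV[Z]\le v_J+c/J .
\end{equation}
For $R=\EV$, it thus suffices to take $J=O(\varepsilon^{-2}\log(1/\varepsilon))$, or $J=O(1/\varepsilon)$ if $\Ma=\emptyset$.

For the CVaR, fix a strategy. The laws of $Z$ that adversaries can induce form a convex set, because an adversary may use its seed to mix two others. The expression $\alpha+\EV[(Z-\alpha)^+]/(1-\beta)$ is affine in the law, and is convex and continuous in $\alpha\in[0,1]$. By the minimax theorem \cite{sion}, the supremum over adversaries commutes with the minimum over $\alpha$. Consequently,
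\[
\rho_{\CVaR_\beta}=\inf_{\alpha\in[0,1]}\Big(\alpha+\frac{\rho(\alpha)}{1-\beta}\Big),
\]
where $\rho(\alpha)$ is the optimal expected value of $(Z-\alpha)^+$. The expression in parentheses is Lipschitz in $\alpha$ with constant $1/(1-\beta)$.

For each $\alpha\in\{0,1/J,\dots,1\}$, the function $(Z-\alpha)^+$ is a cost defined by the same formulas as $Z$. Hence \eqref{eq:sandwich} applies to it with the same constants and a value $v_J(\alpha)$. Choose the $\alpha$ that minimizes $\alpha+v_J(\alpha)/(1-\beta)$, call the minimum $\bar r$, and use the corresponding strategy. Then
\[
\bar r-\frac{\Delta_J+1/J}{1-\beta}\le\rho_{\CVaR_\beta}\le\sup_\tau\CVaR_\beta(Z)\le\bar r+\frac{c/J}{1-\beta},
\]
so the same orders of $J$ suffice.

Finally, $\EV[Z]\le\CVaR_\beta(Z)\le\EV[Z]/(1-\beta)$. In Example~\ref{ex:1}, both optimal risks are therefore zero, and every $\varepsilon$-optimal strategy needs $\Omega(1/\varepsilon)$ switches.
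\end{proof}

\section{Vanishing Risk and the Value-at-Risk}\label{sec:exact}

Approximating a number does not decide how it compares with a threshold. We show that the threshold zero can be handled exactly, whereas general chance constraints cannot.

\subsection{Deciding Whether the Risk Can Be Made Arbitrarily Small}

\begin{theorem}\label{thm:zero}
Let Assumptions~\ref{ass:sep} and~\ref{ass:law} hold on the horizon $[0,T)$, and let $R$ be $\EV$ or $\CVaR_\beta$. It is decidable whether $\rho_R=0$. The answer does not depend on the intensities.
\end{theorem}
\begin{proof}
The two risks vanish together, so let $R=\EV$. If $\rho_\EV=0$, the second bound in Lemma~\ref{lem:lower} gives $v_J=0$ for every $J>\Lambda$. Conversely, if $v_J=0$ for all sufficiently large $J$, then $\rho_\EV=0$ by Lemma~\ref{lem:upper}.

We express ``$v_J=0$ for all $J>\Lambda$'' by a single MSO sentence. Represent the cells by the finite set $B\ni0$ of their left endpoints, and $p$ by a finite set $P$ with exactly one point in the interior of each cell and no other points. Finiteness is definable, because a finite union of intervals is finite exactly if it has empty interior.

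A sum of nonnegative terms vanishes exactly if all terms do. Hence $V^p(\eta)=0$ if and only if there is an allowed plan $x$ such that, for every proposal $a$:
\begin{itemize}
\item $V^p(\eta,x,a)=0$; and
\item whenever $u\in P$ lies in an unused cell and the time cell of $n+u$ is available for $m$, the point $u$ is not a breakpoint of $(\eta,x)$ and $V^p(\eta,x,(n+u,m))=0$.
\end{itemize}
Being used and being available are first-order conditions in $B$ and the events, by formulas that do not depend on $J$. Unfolding the recursion through at most $K$ events gives one formula $\Psi(B,P)$ that expresses $V^p(\eta_0)=0$ for all $J$. Every pair $(B,P)$ with $J$ cells is the image under a time change of a pair with equal cells. The required sentence thus says that $\Psi(B,P)$ holds for all pairs with more than $\Lambda$ cells, and Lemma~\ref{lem:mso} decides it.

The formula $\Psi$ does not involve the intensities. By the first paragraph, $\rho_\EV=0$ exactly if $\Psi$ holds for all pairs with sufficiently many cells. This proves the last claim.
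\end{proof}

\subsection{The Optimal Value-at-Risk Is Not Computable}

\begin{theorem}\label{thm:var}
Let $\phi_0=\top$, $\zeta=1$, and $\Ma=\emptyset$, and let there be one random proposition, with constant intensity $\log2$. Given $\Sigma$, $T$, and a formula $\phi$ whose intervals are bounded and are not singletons, it is undecidable whether some strategy satisfies $\phi$ with probability at least $3/4$. Hence no algorithm approximates $\rho_{\VaR_{3/4}}$ with error less than $1/2$.
\end{theorem}
\begin{proof}
It is undecidable whether a polynomial $f\in\mathbb Z[n_1,\dots,n_r]$ has a root in the positive integers \cite{mat}. Define the integer polynomial
\[
\tilde f(y):=(y_1\cdots y_r)^{\deg f}f(1/y_1,\dots,1/y_r).
\]

\emph{Encoding integers.} Let $\Sigma:=\{0,1\}^r$, with one predicate $\mu_i$ for each coordinate. Consider the initial plan, and let $\ell$ range over the lengths of the maximal intervals on which $\mu_i$ is constant in slot $0$. Put $y_i:=\sum\ell^2$ and $z_i:=\sum\ell^3$. Since $\sum\ell=1$, the Cauchy--Schwarz inequality gives $y_i^2\le z_i$. Equality holds exactly if all nonzero lengths are equal, and then $y_i=1/n_i$, where $n_i$ is their number. Thus
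\[
\Phi:=\tilde f(y)^2+\sum_{i=1}^r(z_i-y_i^2)
\]
is nonnegative, and it vanishes for some plan if and only if $f$ has a root in the positive integers.

Write $\Phi=\sum_{l=1}^N\chi_lq_l$, where $\chi_l\in\{-1,1\}$ and the $q_l$ are monomials in the $y_i$ and $z_i$, with repetitions allowed. The number $y_i$ is the probability that two independent uniform phases lie in the same interval of constancy of $\mu_i$. The number $z_i$ is the same probability for three phases. For sufficiently large $\nu$, each $q_l$ is therefore the probability that $\nu$ independent uniform phases pass a test $A_l$. This test requires each of certain disjoint pairs and triples to lie in one interval of constancy of a specified predicate.

\emph{Reading $\Phi$ with random events.} Let $T:=N+2\nu+5$. Let $E_0$ say that the first event lies in slot $1$, so that $P(E_0)=1/2-1/4=1/4$. For $1\le l\le N$, let $E_l$ say that there are exactly $\nu+2$ events, located as follows:
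\begin{itemize}
\item the first lies in slot $1$ if $\chi_l=-1$, and in slot $2$ if $\chi_l=1$;
\item the second lies in slot $l+3$;
\item the others lie in the slots $N+3+2h$ for $h=1,\dots,\nu$.
\end{itemize}
These slots are at least two apart, and every dead time ends before $T$. On $E_l$, the event times thus have the constant joint density $\pi:=(\log2)^{\nu+2}\,2^{-(T-\nu-2)}$. Hence $E_1,\dots,E_N$ are disjoint and have probability $\pi$ each. Given $E_l$, the phases are independent and uniform, and the signal in slot $0$ is that of the initial plan.

Apply $A_l$ to the phases of the last $\nu$ events, and let $\phi$ be violated exactly on
\[
\Big(E_0\setminus\bigcup_{\chi_l=-1}(E_l\cap A_l)\Big)\ \cup\ \bigcup_{\chi_l=1}(E_l\cap A_l).
\]
The set $E_l$ is contained in $E_0$ if $\chi_l=-1$, and is disjoint from $E_0$ otherwise. The probability of violation is therefore $1/4+\pi\Phi$. It is at most $1/4$ for some strategy exactly if $f$ has a root in the positive integers. If $Z$ is the indicator of violation, then $\rho_{\VaR_{3/4}}$ is $0$ in this case and $1$ otherwise.

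\emph{The formula.} Let $m$ be the random proposition. Each slot contains at most one event, so every $E_l$ is a Boolean combination of the formulas $F_{[n,n+1)}m$. By Assumption~\ref{ass:sep},
\[
\theta_n:=\neg\underline F_{[1,2]}\top\wedge F_{(n-1,n]}m\wedge\neg F_{(n-1,n)}m
\]
holds at $t$ exactly if $t<1$ and an event occurs at $n+t$. Phases are almost surely distinct. The phases of the events in slots $n$ and $n'$ then lie in one interval of constancy of $\mu_i$ exactly if
\[
F_{[0,1)}\Big(\theta_n\wedge\xi\wedge\big(\xi\,U_{(0,1)}(\theta_{n'}\wedge\xi)\big)\Big)
\]
holds for some $\xi\in\{\mu_i,\neg\mu_i\}$, possibly after exchanging $n$ and $n'$. Each $A_l$ is a conjunction of such conditions.
\end{proof}

\section{Long-Run Violation Rates}\label{sec:rate}

Consider now the time domain $[0,\infty)$, with signals that are finitely variable on bounded intervals. Strategies and adversaries are defined as before. Theorem~\ref{thm:main} cannot extend to arbitrary formulas on this domain. Even without events, it would decide satisfiability, which is undecidable \cite{afh}. We can, however, compute how often a recurring requirement has to be violated.

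Let $\psi$ be a formula all of whose intervals are bounded. Call a slot \emph{bad} if $\psi$ fails at some time in it, and define
\[
\rho_\infty:=\inf_\sigma\ \sup_\tau\ \limsup_{n\to\infty}\ \frac1n\,\EV\big[\text{number of bad slots among the first }n\big].
\]

\begin{theorem}\label{thm:rate}
Let Assumption~\ref{ass:sep} hold, let the intensities be positive computable constants, and let there be no hard constraint. For every formula $\psi$ with bounded intervals, $\rho_\infty$ can be computed to any accuracy, together with a strategy that is optimal to within that accuracy.
\end{theorem}
\begin{proof}
Let $H$ be the sum of the right endpoints of the intervals in $\psi$. For $t\ge H$, the truth of $\psi$ at $t$ depends only on the signals in $[t-H,t+H]$. For a horizon $T>2H$, let $Z$ be the number of bad slots $n$ with $H\le n<T-H$, divided by $T$. This is a cost in the sense of Section~\ref{sec:prelim}. Choose $J$ so that both errors in \eqref{eq:sandwich} are at most $\varepsilon$.

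Divide time into \emph{blocks} of length $T$, the first starting at $0$, that are separated by \emph{pauses}. A pause consists of consecutive periods of length $\zeta$, and ends after the first period without a random event. Its conditional expected length is at most $S:=\zeta\exp(\Lambda\zeta)$. No random proposition is in its dead time when a block starts. Given the past, the random events in the block thus follow the law of the bounded problem.

Let the controller play $\sigma_J$ in each block and hold a constant mode in the pauses. Given the past, any adversary acts in a block as an adversary of the bounded problem. A block and the following pause hence contain at most $T(v_J+\varepsilon)+2H+S$ bad slots in conditional expectation. At most $n/T+1$ blocks start before time $n$. This strategy therefore has rate at most $v_J+\varepsilon+(2H+S)/T$.

Conversely, fix any strategy. Given the past, its restriction to a block is a strategy of the bounded problem. Let the adversary be silent in the pauses and follow the rule of Lemma~\ref{lem:lower} in the blocks. This respects Assumption~\ref{ass:sep}, because pauses last at least $\zeta$. Each block then contains at least $T(v_J-\varepsilon)^+$ bad slots in conditional expectation. By Wald's inequality, the expected number of blocks that start by time $n-T$ is at least $(n-T)/(T+S)$. The rate is thus at least $(v_J-\varepsilon)^+T/(T+S)\ge v_J-\varepsilon-S/T$. Taking $T$ large and $\varepsilon$ small proves the theorem.
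\end{proof}

\section{Completeness and Complexity}\label{sec:complexity}

Algorithm~\ref{alg:1} is sound and, up to $\varepsilon$, complete for the model of Section~\ref{sec:prelim}. It needs no artificial dwell time to exclude Zeno behavior, and it never asks the controller to predict the truth of a subformula. For a dynamical system, optimality is relative to the abstraction described by $\Sigma$ and $\phi_0$. Any conservatism of that abstraction remains. Like a timed automaton, the computed strategy compares times exactly. Strategies are deterministic, as in \cite{lpd}, and we do not treat randomization that is hidden from the adversary.

Our results establish computability, and we do not claim that the algorithm is practical. The number of $\equiv_k$-classes is a tower of exponentials in $k$, and the hidden constants depend on it. Such a cost cannot be avoided in general.

\begin{remark}
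Problem~\ref{prob:1} has no algorithm with elementary running time, even for $\Mr=\emptyset$ and $\varepsilon=1/3$. Indeed, satisfiability of first-order sentences over finite words is not elementary \cite{stock}. By relativizing to a finite set of points, such a sentence becomes a prenex sentence over $[0,1)$ with finitely variable predicates. Let the controller write these predicates in slot $0$, and let the $l$th quantified variable be the phase of a mark in slot $2l$. The mark is a single pulse of the controller if the variable is existential, and an adversarial event if it is universal. Punctual operators copy the marks to slot $0$, where a formula of polynomial size evaluates the quantifier-free part. Let the cost be $1$ if the adversary places its marks correctly and either the controller does not or the quantifier-free part is false, and $0$ otherwise. The optimal risk is then $0$ if the sentence is satisfiable, and $1$ if it is not.
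\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have studied the risk of an entire STL specification under separated random and adversarial events, for finite timed abstractions over bounded horizons. The optimal EV and CVaR are computable without any prior bound on the speed, precision, or memory of the controller, and it is decidable whether they vanish. The optimal VaR is not computable, so the choice of the risk measure determines whether risk-optimal synthesis is possible. Our proof uses the bound on the number of adversarial events. We do not know whether the optimal risk remains computable when the adversary, too, may act arbitrarily often.

\end{document}
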